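# A short proof of convergence of the policy gradient primal-dual method for constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ding, Zhang, Başar, and Jovanović showed that the projected Policy Gradient Primal-Dual (PG-PD) method solves a finite discounted constrained Markov decision process with average optimality gap and constraint violation of order $T^{-1/4}$. We give a short, self-contained proof of their theorem, with the same stepsizes and the same dependence on the problem data. The primal step is analyzed one state at a time, using the definition of the projection and the performance difference identity. Smoothness of the value functions, Lipschitz estimates for the inverse of the occupancy map, and strong duality are not needed. The argument also removes the restriction on the initial policy and extends to arbitrary stepsizes.**

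## I. Introduction

In a constrained Markov decision process (CMDP), an agent maximizes one expected return while keeping a second one above a threshold [1]. The most direct policy search method for this problem is PG-PD, which takes projected gradient steps on the Lagrangian, upward in the policy and downward in the multiplier. The Lagrangian is not concave in the policy, so convex saddle-point theory does not apply. Nevertheless, Ding, Zhang, Başar, and Jovanović proved global convergence at rate $T^{-1/4}$ [2, Theorem 1]. The result is restated in [3].

Their proof starts from a smoothness bound for value functions [4]. It moves along a segment of occupancy measures and pulls that segment back to policy space through a Lipschitz estimate. The resulting nonlinear recursion is treated by a three-case analysis and an induction, which requires an initial policy whose reward is at least the optimal one. Strong duality and a bound on the optimal multiplier [5] then control the constraint violation.

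**Our contribution:** We prove the theorem without any of these steps. At each state $s$, we compare the projected step with a move toward an optimal policy $\pi^\star$, by a fraction proportional to the visitation ratio $d_\rho^{\pi^\star}(s)/\rho(s)$. With this choice, the linear terms add up to exactly a multiple of the Lagrangian gap. One telescoping sum then controls the reward and the constraint together. The argument rests on the performance difference identity [6], whose short proof we include, and no cited result is used without proof.

The proof allows any initial policy. It also gives the rate $T^{-1/2}$ when the primal stepsize is large, a regime excluded by arguments based on smoothness.

**Related work:** The occupancy-measure technique of [2] was used for unconstrained problems by Zhang et al. [7]. Ying et al. [8] applied it to CMDPs with concave objectives and constraints and obtained the rate $T^{-1/3}$ with different stepsizes. We follow them in fixing the interpolation parameter and summing a linear recursion. Their analysis covers more general problems, but it still needs smoothness, a Lipschitz inverse of the occupancy map, and strong duality.

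State-wise improvement is a known substitute for smoothness in unconstrained MDPs. It is used for natural policy gradient in [4] and for policy mirror descent in [9]. Closest to our primal analysis is the work of Liu et al. [10], [11] on projected policy gradient with any constant stepsize. They derive a state-wise bound from the explicit formula for the simplex projection and a study of its support. We only evaluate the objective that defines the projection along a segment. This device is standard for proximal methods [12], and moving part of the way toward another policy goes back to conservative policy iteration [6]. What we add is the use of these ideas, with a state-dependent fraction, to obtain the bounds of [2] directly. The estimate for the dual step is the usual one, as in [2], [5]. Last-iterate guarantees such as [13]–[15] concern modified algorithms.

**Paper organization:** Section II fixes notation and proves the performance difference identity. Section III states and proves the theorem. Section IV discusses other stepsizes and the constants, and Section V concludes. The appendices prove two short lemmas and work out an example.

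## II. Constrained Markov Decision Processes

Let $S$ and $A$ be finite sets of states and actions, $P$ a transition kernel, $r,g: S\times A\to[0,1]$ the reward and the utility, and $\gamma\in[0,1)$ the discount factor. Put $H:=1/(1-\gamma)$. As in [2, Theorem 1], the initial distribution $\rho$ is positive at every state. A policy $\pi$ assigns to each state $s$ a vector $\pi_s$ in the probability simplex $\Delta_A$.

For $\diamond\in\{r,g\}$, let $V_\diamond^\pi(s)$ and $Q_\diamond^\pi(s,a)$ be the expectations of $\sum_{k\ge0}\gamma^k\diamond(s_k,a_k)$ under $\pi$, given $s_0=s$ and $(s_0,a_0)=(s,a)$, respectively. We abbreviate $V_\diamond^\pi:=\sum_s\rho(s)V_\diamond^\pi(s)\in[0,H]$. For a threshold $b\in(0,H]$, the problem is

$$\underset{\pi}{\text{maximize}}\ \ V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b, \tag{1}$$

and its Lagrangian is $L(\pi,\lambda):=V_r^\pi+\lambda(V_g^\pi-b)$.

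**Assumption 1 (Strict Feasibility):** Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}\ge b+\xi$, where $\xi>0$.

In particular, $\xi\le H$. Fix a solution $\pi^\star$ of (1), with value $V_r^\star$. The discounted number of visits to $s$ is

$$m^\pi(s):=\sum_{k\ge0}\gamma^k\Pr(s_k=s\mid\pi,\,s_0\sim\rho)\ \ge\ \rho(s), \tag{2}$$

where the inequality keeps only the term $k=0$. The visitation distribution is $d_\rho^\pi:=m^\pi/H$, and we write $\kappa:=\|d_\rho^{\pi^\star}/\rho\|_\infty\ge1$.

The performance difference identity [6] states that, for all policies $\pi$ and $\pi'$,

$$V_\diamond^{\pi'}-V_\diamond^\pi=\sum_s m^{\pi'}(s)\,\big\langle Q_\diamond^\pi(s,\cdot),\,\pi'_s-\pi_s\big\rangle. \tag{3}$$

To see this, follow $\pi'$ from $s_0\sim\rho$. The inner product in (3) is the conditional mean of $\diamond(s_k,a_k)+\gamma V_\diamond^\pi(s_{k+1})-V_\diamond^\pi(s_k)$ given $s_k=s$. Multiply by $\gamma^k$, take expectations, and sum over $k$. The value terms telescope, which gives (3).

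## III. Algorithm and Convergence

We recall the method in Section III-A, state the theorem in Section III-B, and prove it in Section III-C.

### A. Policy Gradient Primal-Dual (PG-PD) Method

The gradient of $V_\diamond^\pi$ with respect to $\pi_s$ is $m^\pi(s)Q_\diamond^\pi(s,\cdot)$. Indeed, letting $\pi'\to\pi$ in (3) identifies it up to a multiple of the all-ones vector, which does not affect projection onto $\Delta_A$. Euclidean projection onto the set of policies acts on each state separately, so the method of [2] reads

$$\begin{aligned}
\pi_s^{(t+1)}&=\mathcal P_{\Delta_A}\big(\pi_s^{(t)}+\eta_1\,m^{(t)}(s)\,Q_s^{(t)}\big),\qquad s\in S,\\
\lambda^{(t+1)}&=\mathcal P_{[0,R]}\big(\lambda^{(t)}-\eta_2\,(V_g^{(t)}-b)\big).
\end{aligned} \tag{4}$$

Here the superscript $(t)$ indicates evaluation at $\pi^{(t)}$, and

$$Q_s^{(t)}:=Q_r^{(t)}(s,\cdot)+\lambda^{(t)}Q_g^{(t)}(s,\cdot),\qquad R:=\frac{2}{(1-\gamma)\xi}.$$

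### B. Convergence and Optimality

**Theorem 1 (Sublinear Rate):** Under Assumption 1, run (4) from $\lambda^{(0)}=0$ and any policy $\pi^{(0)}$, with

$$\eta_1=\frac{(1-\gamma)^4}{2|A|(1+2/\xi)},\qquad \eta_2=\frac{8|A||S|(1+2/\xi)\,\kappa^2}{(1-\gamma)^4\sqrt T}. \tag{5}$$

Then, with $C_1=16(1+2/\xi)$ and $C_2=48$,

$$\frac1T\sum_{t=0}^{T-1}\big(V_r^\star-V_r^{(t)}\big)\ \le\ C_1\,\frac{|A||S|\,\kappa^2}{(1-\gamma)^6\,T^{1/4}}, \tag{6a}$$

$$\left[\frac1T\sum_{t=0}^{T-1}\big(b-V_g^{(t)}\big)\right]_+\le\ C_2\,\frac{|A||S|\,\kappa^2}{(1-\gamma)^6\,T^{1/4}}. \tag{6b}$$

This is [2, Theorem 1], with explicit constants and without the hypothesis $V_r^{(0)}\ge V_r^\star$. Both constants are called absolute in [2]. However, the leading term of the optimality bound derived there is exactly the right-hand side of (6a), including the factor $16(1+2/\xi)$. Proposition 4 below shows that no proof can make $C_1$ independent of $\xi$.

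### C. State-Wise Improvement

We use two consequences of (3), proved in Appendices A and B. The first says that a primal step closes a fraction $\tau$ of the Lagrangian gap, up to an error of order $\tau^2$. Set

$$K:=\|m^{\pi^\star}/\rho\|_\infty=H\kappa,\qquad B:=\frac{|S|K^2}{\eta_1},\qquad L_t:=L(\pi^{(t)},\lambda^{(t)}).$$

**Lemma 2 (One-Step Improvement):** For every $\eta_1>0$ and $\tau\in(0,1/K]$,

$$L(\pi^{(t+1)},\lambda^{(t)})-L_t\ \ge\ \tau\,(V_r^\star-L_t)-\tau^2B.$$

The second is classical [1]. We derive it from (3), so that the linear programming description of a CMDP is not needed.

**Lemma 3 (Convexity of Values):** The set of pairs $(V_r^\pi,V_g^\pi)$, as $\pi$ ranges over all policies, is convex.

*Proof of Theorem 1:* Let $u$ be the average in (6a) and $v$ the average inside the brackets in (6b). For now, let $\eta_1,\eta_2>0$ and $\tau\in(0,1/K]$ be arbitrary.

Since $|V_g^\pi-b|\le H$, a dual step moves the multiplier by at most $\eta_2H$. Hence $L(\pi^{(t+1)},\lambda^{(t)})\le L_{t+1}+\eta_2H^2$, and Lemma 2 gives

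$$V_r^\star-L_t\ \le\ \tau B+\frac{\eta_2H^2+L_{t+1}-L_t}{\tau}.$$

For $\lambda\in[0,R]$, we have $L_t-L(\pi^{(t)},\lambda)=(\lambda^{(t)}-\lambda)(V_g^{(t)}-b)$. The dual projection does not increase the distance to $\lambda$, so expanding the square gives

$$L_t-L(\pi^{(t)},\lambda)\ \le\ \frac{\eta_2H^2}{2}+\frac{(\lambda^{(t)}-\lambda)^2-(\lambda^{(t+1)}-\lambda)^2}{2\eta_2}.$$

Add these two inequalities and average over $t$. Since $L_0\ge0$ and $L_T\le(1+R)H$, every $\lambda\in[0,R]$ satisfies

$$u+\lambda v\ \le\ \varepsilon:=\tau B+\frac{\eta_2H^2}{\tau}+\frac{\eta_2H^2}{2}+\frac{(1+R)H}{\tau T}+\frac{R^2}{2\eta_2T}. \tag{7}$$

Taking $\lambda=0$ gives $u\le\varepsilon$. Next suppose that $v>0$. The average value pair of the iterates is $(V_r^\star-u,\,b-v)$. Mix it with the pair of $\bar\pi$ in the proportion $\xi:v$. By Lemma 3, some policy attains the mixture. Its utility is at least $b$, so its reward is at most $V_r^\star$. As $V_r^{\bar\pi}\ge0$, this gives $\xi(V_r^\star-u)\le(\xi+v)V_r^\star$, and hence $u\ge-Hv/\xi$. Now (7) with $\lambda=R=2H/\xi$ yields $Hv/\xi\le\varepsilon$. In all cases, therefore,

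$$u\le\varepsilon\qquad\text{and}\qquad[v]_+\le\xi\varepsilon/H. \tag{8}$$

It remains to substitute (5) and $\tau=T^{-1/4}$. We may assume $\tau\le1/K$, since otherwise the right-hand sides of (6a) and (6b) exceed $H$ and both bounds are trivial. The stepsizes (5) give

$$B=2(1+2/\xi)|A||S|H^6\kappa^2,\qquad \eta_2H^2=4B\tau^2,\qquad (1+R)H\le B/2.$$

Bounding the five terms of (7) in order,

$$\varepsilon\ \le\ B\Big(\tau+4\tau+2\tau^2+\frac{\tau^3}{2}+\frac{\tau^2}{32}\Big)\ \le\ 8B\tau,$$

and $8B\tau$ is the right-hand side of (6a). Finally, $\xi C_1/H=16(\xi+2)/H\le48$, so (8) proves both (6a) and (6b). ∎

## IV. Stepsizes and Constants

The two observations in this section are not needed for Theorem 1.

### A. Other Stepsizes

The bounds (7) and (8) hold for all positive stepsizes. For a fixed CMDP, they give the following rates for both the optimality gap and the constraint violation.

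- For any fixed $\eta_1$ and $\eta_2=T^{-2/3}$, the choice $\tau=T^{-1/3}/K$ gives $O(T^{-1/3})$, the order obtained in [8].
- For $\eta_1\ge\sqrt T$ and $\eta_2=T^{-1/2}$, the choice $\tau=1/K$ gives $O(T^{-1/2})$. This matches the order in $T$ of the natural policy gradient primal-dual method [5], although our bound is not dimension-free.

### B. Dependence on the Feasibility Margin

When $\xi$ is small, the stepsize $\eta_1$ in (5) is small as well, and the policy responds slowly to the reward. Appendix C turns this into an example.

**Proposition 4 (Necessity of the Dependence on $\xi$):** With the stepsizes (5), no constant $C_1$ independent of $\xi$ and $T$ makes (6a) true. This is so even for CMDPs with one state, three actions, and $V_r^{(0)}\ge V_r^\star$.

## V. Conclusion

The convergence theorem of [2] follows from a comparison at each state, one telescoping sum, and a mixture with the strictly feasible policy. The same argument covers every initial policy and all positive stepsizes. We have treated exact gradients only. A noisy step need not improve the policy at every state, so the sample-based variant in [2] would require an additional error estimate.

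## Appendix

### A. Proof of Lemma 2

Drop the index $t$ and write $\pi^+$ for $\pi^{(t+1)}$. By the definition of the projection in (4), $\pi_s^+$ maximizes

$$\langle Q_s,\,p-\pi_s\rangle-\frac{\|p-\pi_s\|^2}{2\eta_1m^\pi(s)}$$

over $p\in\Delta_A$. The gain $G_s:=\langle Q_s,\pi_s^+-\pi_s\rangle$ is therefore at least the value of this expression at any $p\in\Delta_A$. Taking $p=\pi_s$ shows that $G_s\ge0$. Next take

$$p=\pi_s+\alpha_s(\pi_s^\star-\pi_s),\qquad \alpha_s:=\tau\,\frac{m^{\pi^\star}(s)}{\rho(s)}\le\tau K\le1.$$

Using (2) for both $\pi^+$ and $\pi$, together with $\|\pi_s^\star-\pi_s\|^2\le2$, we obtain

$$m^{\pi^+}(s)\,G_s\ \ge\ \rho(s)\,G_s\ \ge\ \tau\,m^{\pi^\star}(s)\,\langle Q_s,\,\pi_s^\star-\pi_s\rangle-\frac{\tau^2K^2}{\eta_1}.$$

Sum over $s$ and apply (3) on both sides:

$$L(\pi^+,\lambda)-L(\pi,\lambda)\ \ge\ \tau\big(L(\pi^\star,\lambda)-L(\pi,\lambda)\big)-\tau^2B.$$

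Since $\pi^\star$ is feasible and $\lambda\ge0$, we have $L(\pi^\star,\lambda)\ge V_r^\star$, and the lemma follows. ∎

### B. Proof of Lemma 3

Given policies $\pi^1,\pi^2$ and weights $w_1,w_2\ge0$ with sum one, define a policy $\hat\pi$ by

$$\hat\pi_s:=\frac{\sum_i w_i\,m^{\pi^i}(s)\,\pi_s^i}{\sum_i w_i\,m^{\pi^i}(s)}.$$

For $\diamond\in\{r,g\}$, identity (3) gives

$$\sum_i w_iV_\diamond^{\pi^i}-V_\diamond^{\hat\pi}=\sum_s\Big\langle Q_\diamond^{\hat\pi}(s,\cdot),\ \sum_i w_i\,m^{\pi^i}(s)\,(\pi_s^i-\hat\pi_s)\Big\rangle=0.\qquad∎$$

### C. Proof of Proposition 4

Take one state, $\gamma=0$, $\xi\in(0,1)$, and

$$r=(1,0,1),\qquad g=(1-\xi,\,1,\,0),\qquad b=1-\xi,\qquad \pi^{(0)}=(0,0,1).$$

The second action satisfies Assumption 1, and $V_r^{(0)}=V_r^\star=\kappa=1$. Fix $T\ge576$. In terms of $\mu:=\eta_1\lambda$, the iteration (4) with stepsizes (5) is

$$\pi^+=\mathcal P_{\Delta_A}\Big(\pi+\frac{\xi}{6(\xi+2)}\,r+\mu g\Big),\qquad \mu^+=\mathcal P_{[0,\,1/(3\xi+6)]}\Big(\mu+\frac{4\,(b-\langle g,\pi\rangle)}{\sqrt T}\Big).$$

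This recursion is also defined at $\xi=0$, and its first $T$ iterates are continuous in $\xi\in[0,1)$.

At $\xi=0$ the iterates have the form $\pi^{(t)}=\big(\frac{1-x_t}{2},\frac{1-x_t}{2},x_t\big)$, where $x_0=1$, $\mu_0=0$, and

$$x_{t+1}=\big[x_t-\tfrac23\mu_t\big]_+,\qquad \mu_{t+1}=\min\big\{\tfrac16,\ \mu_t+4x_t/\sqrt T\big\}.$$

Thus $\mu_t\ge4/\sqrt T$ for $t\ge1$, and so $x_t=0$ for $t\ge\sqrt T$. The gap $1-\langle r,\pi^{(t)}\rangle=(1-x_t)/2$ is nonnegative and equals $1/2$ for all $t\ge\sqrt T$. Its average over $t<T$ therefore exceeds $1/3$.

By continuity, the average gap also exceeds $1/3$ for all sufficiently small $\xi>0$. The right-hand side of (6a) is $3C_1T^{-1/4}$, so (6a) forces $C_1>T^{1/4}/9$. Since $T$ can be arbitrarily large, no single constant works. ∎
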